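# The exact cutoff for a baseline-value test of community structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can look more clustered than the mechanism that generated it. Yanchenko and Sengupta (2024) proposed a model-agnostic test of whether a community structure parameter exceeds a baseline value $\gamma_0$. For a fixed number of communities, their theory needs the average degree $d$ to grow faster than $n^{1/2}$. We ask how far above the baseline the cutoff of such a test has to be. For two communities of equal size and $1\ll d\ll n$, the answer is asymptotically $2\mathsf P_*\{(1-\gamma_0)/d\}^{1/2}$, where $\mathsf P_*\approx0.7632$ is the Parisi constant. This margin controls the type-I error over all null models with independent edges, and no test is uniformly powerful at a smaller separation. For general community sizes, we give a finite-sample test that allows the number of communities to be chosen from the data. With any number of equal-sized communities, we show that it attains the minimax separation up to universal constants, under mild conditions on the degree.

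## 1 Introduction

Community detection algorithms return a partition for every network they are given. In a sparse network that partition can look convincing even when the edges were placed at random, because the algorithm has exponentially many partitions to choose from. An analyst who reports the strength of the best partition therefore needs to know how much of it is due to the search.

Yanchenko and Sengupta (2024) turned this concern into a hypothesis test. They measure community structure by the Expected Edge Density Difference (E2D2), which is defined for every model with independent edges, and test whether it exceeds a baseline $\gamma_0$. Their main result, Theorem 2.1 of that paper, uses the cutoff
$$
\Big(\gamma_0+\frac{\{(\log K)/n\}^{1/2}}{K\hat p}\Big)(1+\epsilon),\tag{1}
$$
where $K$ is the number of communities and $\hat p$ is the observed density. It assumes that two communities have linear size (A1), that $K$ is known (A2), and that the margin in (1) vanishes (A3). For fixed $K$, A3 requires the average degree $d$ to be much larger than $n^{1/2}$. Optimality is not addressed.

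Related work already points to a smaller margin. The cut norm bound of Klopp and Verzelen (2019) implies an estimation error of order $d^{-1/2}$ for balanced partitions. McDiarmid and Skerman (2021) show that modularity is nearly preserved by edge sampling once the degree is large. Exact constants are known for particular models. Dembo, Montanari and Sen (2017) found that the minimum bisection of an Erdős–Rényi (ER) graph is governed by the Parisi constant, and Sen (2018) extended their Gaussian comparison to other problems, including the stochastic block model. The ER result calibrates the test at $\gamma_0=0$. For $\gamma_0>0$, however, the null hypothesis contains models with hubs, latent geometry and arbitrarily many blocks, and the cutoff depends on the worst of them. To our knowledge, this worst case has not been identified.

The main contribution of this paper is to identify it for two equal communities. This gives the exact cutoff and the exact minimax separation at every baseline $\gamma_0\in[0,1)$. We also give a finite-sample test that needs none of A1–A3, and we determine how the minimax rate depends jointly on $d$, $K$ and $\gamma_0$. Section 2 presents the finite-sample test, Section 3 derives the exact cutoff, and Section 4 discusses limitations. All proofs follow the references.

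## 2 Model parameter and finite-sample testing framework

### 2.1 Notation

Let $P\neq0$ be a symmetric $n\times n$ matrix with zero diagonal and entries in $[0,1]$. We write $A\sim P$ when the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent $\mathsf{Bernoulli}(P_{ij})$ variables. Put $M=\sum_{i<j}P_{ij}$, $\bar p=M/\binom n2$ and $d=2M/n$. The sample versions are $\hat M$, $\hat p$ and $\hat d$. All quantities may depend on $n$ unless they are called fixed. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail.

### 2.2 E2D2 parameter and estimator

For an assignment $c\in\{1,\dots,K\}^n$, let $r(c)$ be the proportion of node pairs that share a community. Define
$$
f(c,P)=\frac1M\sum_{i<j}P_{ij}\mathbb 1(c_i=c_j),\qquad w(c)=Kr(c)\{1-r(c)\}.
$$
The average edge probabilities within and between communities are $\bar p_{\rm in}=\bar pf/r$ and $\bar p_{\rm out}=\bar p(1-f)/(1-r)$. The E2D2 parameter is therefore
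$$
\gamma(c,P)=\frac{\bar p_{\rm in}-\bar p_{\rm out}}{K\bar p}=\frac{f(c,P)-r(c)}{w(c)}.
$$
Given a family $\mathcal C$ of candidate assignments with $0<r(c)<1$, set
$$
\tilde\gamma(P)=\max_{c\in\mathcal C}\gamma(c,P),\qquad \tilde T(A)=\max_{c\in\mathcal C}\gamma(c,A).
$$
When $K$ divides $n$ and $2\le K\le n/2$, we write $\mathcal B_K$ for the assignments with $K$ equal communities. On $\mathcal B_K$, both $r$ and $w$ are constant, with $1/(2K)\le r\le 1/K$ and $1/4\le w\le1$.

### 2.3 Baseline-value test

For $\gamma_0\in[0,1)$, the hypotheses are
$$
H_0:\tilde\gamma(P)\le\gamma_0\quad\text{vs.}\quad H_1:\tilde\gamma(P)>\gamma_0 .
$$
Under $H_0$, the fraction $f(c,P)$ is at most $\phi(c)=\min\{1,r(c)+w(c)\gamma_0\}$. Choose a level $\alpha\in(0,1)$ and let $D=\hat M/\{n+\log_2(n^3/\alpha)\}$, which is about $\hat d/2$. Define
$$
\rho(\phi)=\min_{q\in\{2,\dots,n\}}\left[\Big\{2(1-\phi)\Big(\phi+\frac1{q-1}\Big)\frac{\log q}{D}\Big\}^{1/2}+\frac{2\log q}{D}\right],
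\qquad
\Delta=\max_{c\in\mathcal C}\frac{\rho(\phi(c))}{w(c)} .
$$
We reject $H_0$ when $\tilde T(A)>\gamma_0+\Delta$. For an empty network, we set $\Delta=\infty$ and do not reject.

**Theorem 2.1.** *Let $n\ge3$ and $A\sim P$. With probability at least $1-\alpha$, the following statements hold simultaneously for all $K$, $\mathcal C$ and $\gamma_0$.*

*(a) If $\tilde\gamma(P)\le\gamma_0$, the test does not reject.*

*(b) If $\tilde\gamma(P)>\gamma_0+3\Delta$, the test rejects.*

The proof takes a union bound over partitions with $q$ parts. It reaches all other partitions by merging communities at random, a device familiar from modularity (Dinh and Thai, 2011). Because the conclusion is simultaneous, $K$ may be estimated from the same network.

For fixed $\alpha$, the margin vanishes whenever $d\to\infty$ and $w$ is bounded below on $\mathcal C$. Under A1, $w$ is of order $K$, and the choice $q=2$ gives $\Delta=O\{(D^{-1/2}+D^{-1})/K\}$. This tends to zero under A3. For $\hat d\ge1$, it is $O\{(\hat p/\log K)^{1/2}\}$ times the margin in (1).

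### 2.4 Minimax separation

A test $\psi$ maps adjacency matrices to rejection probabilities. Given a minimum average degree $d_0\le n-1$, its risk at separation $\delta$ is
$$
\mathsf{Risk}(\psi,\delta)=\sup_{P:\,d\ge d_0,\ \tilde\gamma(P)\le\gamma_0}\mathsf E\,\psi(A)+\sup_{P:\,d\ge d_0,\ \tilde\gamma(P)\ge\gamma_0+\delta}\mathsf E\{1-\psi(A)\}.
$$
A test that ignores the data has risk one. The next lemma shows that upward bias in $\tilde T(A)$ limits every test. Similar mixture arguments appear in distribution-free inference for binary data (Barber, 2020).

**Lemma 2.2.** *Suppose that a sequence of models has $d\ge d_0$, $\tilde\gamma(P)\le\gamma_0$ and $\Pr\{\hat d\ge d_0,\ \tilde T(A)\ge\gamma_0+\delta\}\to1$. Then $\liminf\mathsf{Risk}(\psi,\delta)\ge1$ for every sequence of tests.*

Now take $\mathcal C=\mathcal B_K$, so that $\phi=r+w\gamma_0$ is approximately $\gamma_0+(1-\gamma_0)/K$. We use two assumptions.

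*B1. $d_0\to\infty$ and $d_0\,\phi\log(1/\phi)\ge\log^2d_0$.*

*B2. $Kd_0=o(n)$.*

The inequality in B1 excludes only cases in which the margin is already $O_p\{(\log d_0)/d_0\}$. B2 says that the degree is small compared with the size of a community.

**Theorem 2.3.** *Let $\mathcal C=\mathcal B_K$ and $\delta_n=\{\phi\log(1/\phi)/d_0\}^{1/2}$. There are universal constants $C_1,C_2>0$ with the following properties.*

*(a) Under B1, the test of Theorem 2.1 with $\alpha=1/n$ has $\mathsf{Risk}(\psi,C_1\delta_n)\to0$.*

*(b) Under B1 and B2, every sequence of tests has $\liminf\mathsf{Risk}(\psi,C_2\delta_n)\ge1$.*

The rate is $\{\log K/(Kd_0)\}^{1/2}$ at $\gamma_0=0$. For fixed $\gamma_0\in(0,1)$, it is $d_0^{-1/2}$ however large $K$ is.

## 3 Two-community test

### 3.1 Exact cutoff

In this section $n$ is even and $\mathcal C=\mathcal B_2$. With independent standard normal variables $g_{ij}$, the Parisi constant is
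$$
\mathsf P_*=\lim_{n\to\infty}n^{-3/2}\,\mathsf E\max_{x\in\{\pm1\}^n}\sum_{i<j}g_{ij}x_ix_j\approx0.7632 .
$$
It is the ground state energy of the Sherrington–Kirkpatrick (SK) model. Our main result determines the largest possible bias of the E2D2 estimator.

**Theorem 3.1.** *For every sequence of models with $d\to\infty$,*
$$
-o_p(1)\le d^{1/2}\{\tilde T(A)-\tilde\gamma(P)\}\le2\mathsf P_*\{1-\tilde\gamma(P)\}_+^{1/2}+o_p(1).
$$
*For every fixed $\gamma_0\in[0,1)$ and every $d\to\infty$ with $d=o(n)$, the upper bound is attained by a sequence of models with $\tilde\gamma(P)=\gamma_0$ and $\max_{i,j}P_{ij}\to0$.*

Nothing is assumed about $P$ except that its average degree diverges. The extremal model puts a fraction of about $\gamma_0$ of its edges on a negligible set of nodes and spreads the rest uniformly. The theorem leads to the cutoff
$$
C=\gamma_0+(1+\epsilon)\,2\mathsf P_*\Big(\frac{1-\gamma_0}{\hat d}\Big)^{1/2}.
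$$

**Theorem 3.2.** *Fix $\gamma_0\in[0,1)$ and $\epsilon\in(0,1)$. Let $d_0\to\infty$ and $\delta^*=2\mathsf P_*\{(1-\gamma_0)/d_0\}^{1/2}$.*

*(a) The test that rejects when $\tilde T(A)>C$ has $\mathsf{Risk}(\psi,(1+2\epsilon)\delta^*)\to0$.*

*(b) If $d_0=o(n)$, every sequence of tests has $\liminf\mathsf{Risk}(\psi,(1-\epsilon)\delta^*)\ge1$.*

Thus the E2D2 statistic, with the right cutoff, is minimax including the constant. When $d=o(n)$, the margin in $C$ is of smaller order than the margin in (1). In dense networks the two have the same order, but the constant in (1) can then be too small. For the ER model with $p=1/2$, the proof of Theorem 3.1 gives $n^{1/2}\tilde T(A)\to2\mathsf P_*\approx1.53$ in probability. At $\gamma_0=0$, the cutoff (1) is only about $0.83(1+\epsilon)n^{-1/2}$.

### 3.2 Cutoff theory

We identify $\mathcal B_2$ with the vectors $x\in\{\pm1\}^n$ that sum to zero. Put $S=P/d$ and $s_i=\sum_jS_{ij}$, so that $\sum_is_i=n$. For $x\in[-1,1]^n$, define
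$$
Q(x)=\sum_{i<j}S_{ij}(1-x_ix_j),\qquad Y(x)=\sum_{i<j}\frac{A_{ij}-P_{ij}}{\sqrt d}x_ix_j,\qquad X_S(x)=\sum_{i<j}\sqrt{S_{ij}}\,g_{ij}x_ix_j .
$$
Here $Q$ is the rescaled expected cut, $Y$ is the sampling noise, and $X=X_S$ is a Gaussian version of that noise. Let $Q^*=\min_{\mathcal B_2}Q$. The first lemma is a Lindeberg-type comparison in the spirit of Dembo et al. (2017) and Sen (2018).

**Lemma 3.3.** *Let $d\to\infty$ and $S'_{ij}=S_{ij}(1-P_{ij})$. For any deterministic nonempty sets $\mathcal D\subseteq\{\pm1\}^n$,*
$$
\max_{\mathcal D}Y=\mathsf E\max_{\mathcal D}X_{S'}+o_p(n)\le\mathsf E\max_{\mathcal D}X+o_p(n).
$$

The second lemma treats variance matrices that have no assortative structure. It rests on the free energy formula of Chen, Issa and Mourrat (2026) for spin glasses with finitely many species.

**Lemma 3.4.** *Fix $L,\lambda>0$ and let $N\to\infty$. Let $W$ be a symmetric nonnegative $N\times N$ matrix with zero diagonal and row sums at most $L$. Suppose that $v^TWv\le o(N)$ uniformly over $v\in[-1,1]^N$ with zero sum. Then, for $\beta_i\in[0,L]$ and further independent standard normal variables $g_i$,*
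$$
\mathsf E\max_{x\in\{\pm1\}^N}\Big\{X_W(x)+\sum_i\sqrt{\beta_i}\,g_ix_i\Big\}\le\frac{\mathsf P_*^2N}{2\lambda}+\lambda\Big(\sum_{i<j}W_{ij}+\frac1{2\mathsf P_*}\sum_i\beta_i\Big)+o(N).
$$

The third lemma is the main step. It bounds the noise in terms of the minimum cut rather than the total edge weight, which produces the factor $(1-\gamma_0)^{1/2}$.

**Lemma 3.5.** *Let $d\to\infty$ and $\mathcal N=\{x\in\mathcal B_2:Q(x)\le Q^*+nd^{-1/4}\}$. Then*
$$
\mathsf E\max_{\mathcal N}X\le\mathsf P_*(2nQ^*)^{1/2}+o(n).
$$

To prove it, we split $\mathcal N$ into cells. Within a cell, some nodes have essentially fixed labels and the others are free. The free nodes can have no assortative structure, since otherwise the cut could be improved. If at most two thirds of the nodes are free, an elementary Gaussian comparison suffices. Otherwise we apply Lemma 3.4 and use a first-order optimality condition to express its bound through the cut.

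## 4 Discussion

We have shown that the baseline-value test can be calibrated in finite samples and for any diverging degree. With two equal communities, its best cutoff is given by the Parisi constant.

Several limitations remain. The exact constant is proved only for $\mathcal B_2$, and for $\mathcal B_K$ we obtain the rate. As in the original theorem, power is proved for the exact maximizer, which is hard to compute. The type-I guarantees do hold for any algorithm that returns a member of $\mathcal C$.

Our minimax lower bounds use alternatives with entries in $\{0,1\}$, which the model-agnostic formulation allows. Smoother classes of alternatives may admit a better constant, although the order $d^{-1/2}$ already appears for two-block models (Mossel, Neeman and Sly, 2015). The constant in the cutoff for $\tilde T(A)$ cannot be lowered for any class of alternatives, because Theorem 3.1 exhibits a null model that attains it.

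## Technical Proofs

### Theorem 2.1

Let $\mathrm{kl}(a\|b)$ be the Bernoulli Kullback–Leibler divergence. We first show that, for a fixed assignment $c$ and $t>0$,
$$
\Pr\{\hat M\ge1,\ \hat M\,\mathrm{kl}(f(c,A)\|f(c,P))>t\}\le n^2e^{-t}.\tag{2}
$$
Write $f=f(c,P)$. The claim is trivial if $f\in\{0,1\}$. Otherwise fix $k\ge1$, and let $a$ be the smallest multiple of $1/k$ in $(f,1]$ with $k\,\mathrm{kl}(a\|f)>t$, if there is one. Let $E$ be the number of edges within communities. Since $\mathsf Ez^{A_{ij}}\le e^{P_{ij}(z-1)}$ for $z\ge0$, the variable
$$
(a/f)^{E}\{(1-a)/(1-f)\}^{\hat M-E}
$$
has mean at most one, with $0^0=1$. It exceeds $e^t$ on the event $\{\hat M=k,\ E\ge ak\}$, which therefore has probability at most $e^{-t}$. The lower tail is symmetric. Summing over both tails and $k\le\binom n2$ gives (2).

Apply (2) with $t=n\log q+\log(n^3/\alpha)$ to all $q\in\{2,\dots,n\}$ and $c\in\{1,\dots,q\}^n$. With probability at least $1-\alpha$, either $\hat M=0$, in which case there is nothing to prove, or each of these divergences is at most $\tau_q=(\log q)/D$. We work on the latter event.

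Take any partition $c$ and give each of its communities an independent uniform label in $\{1,\dots,q\}$. For both $A$ and $P$, a within-community fraction $f$ becomes $1/q+(1-1/q)f$ on average. By joint convexity, the divergence between the two averages is at most $\tau_q$. Also,
$$
\mathrm{kl}(a\|b)=\int_b^a\frac{a-t}{t(1-t)}\,dt\ge\frac{(a-b)^2}{2\max(a,b)\{1-\min(a,b)\}}.
$$
If $f_-\le f_+$ are the values $f(c,A)$ and $f(c,P)$ in increasing order, we obtain
$$
(f_+-f_-)^2\le2\tau_q\Big(f_++\frac1{q-1}\Big)(1-f_-).
$$
This remains true with $f_-$ replaced by any $\phi\in[f_-,f_+]$, because $(f_+-\phi)^2/(1-\phi)$ is nonincreasing there. Solving the quadratic inequality in $f_+-\phi$ and minimizing over $q$ gives
$$
f_-\le\phi\le1\quad\Longrightarrow\quad f_+\le\phi+\rho(\phi).\tag{3}
$$

For (a), we have $f(c,P)\le\phi(c)$ for all $c\in\mathcal C$. Then (3) gives $f(c,A)\le\phi(c)+w(c)\Delta$, so $\gamma(c,A)\le\gamma_0+\Delta$.

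For (b), suppose that the test does not reject. Fix $c\in\mathcal C$ and put $\phi=\phi(c)$ and $y=w(c)\Delta\ge\rho(\phi)$. It suffices to show that $f(c,P)\le\phi+3y$, which is clear if $\phi+y\ge1$. Otherwise $f(c,A)\le\phi+y$. The $q$ that attains $\rho(\phi)$ has $2\tau_q\le y$, so
$$
\rho(\phi+y)\le\rho(\phi)+(2\tau_qy)^{1/2}\le2y .
$$
Now apply (3) at $\phi+y$. $\square$

### Lemma 2.2

An adjacency matrix $a$ is also a probability matrix. As a model, it generates $a$ with probability one and has $\tilde\gamma(a)=\tilde T(a)$. On the event in the lemma, $1-\psi(A)$ is therefore at most the second supremum in the risk. That supremum is thus at least $1-\mathsf E\psi(A)-o(1)$, while the first is at least $\mathsf E\psi(A)$. $\square$

### Theorem 2.3

We use the relation $(1-\phi)\log(2/\phi)\asymp\log(1/\phi)$ on $(0,1)$. For large $n$, B1 implies $\phi\ge1/d_0$.

For (a), Chebyshev's inequality gives $D\ge d_0/3$ with probability tending to one, uniformly over $d\ge d_0$. Taking $q=1+\lceil1/\phi\rceil\le n$ gives $\Delta\lesssim\delta_n+(\log d_0)/d_0\le2\delta_n$. Now apply Theorem 2.1.

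For (b), put $d=2d_0$ and $q=\min\{K,\lceil1/\phi\rceil\}$, so that $q\ge2$ and $q\asymp1/\phi$. Write $K=\sum_lq_l$ with $q\le q_l<2q$, and split the nodes into blocks of sizes $q_ln/K$. In block $l$, choose $q_l$ disjoint *anchor sets* of size $h=\lfloor n/(2K)\rfloor$.

Let $P=P'+P''$. The matrix $P'$ equals a constant $p$ on pairs in a common block and has total weight $(1-t)M$. The matrix $P''$ is constant on pairs in a common anchor set and has total weight $tM$. Both vanish elsewhere. By B2, all entries are $O(Kd/n)=o(1)$.

Call $c\in\mathcal B_K$ *aligned* if each community lies in one block and contains one anchor set. Every aligned assignment maximizes the within-community weight of both $P'$ and $P''$. It captures all of $P''$ and a fraction $\phi_0\le1/q$ of $P'$, with $\phi_0=r$ if $q=K$. Hence $\phi_0\le\phi$, and we can choose $t$ so that $(1-t)(1-\phi_0)=1-\phi$. Then $\tilde\gamma(P)=\gamma_0$ and $hp\asymp\phi(1-\phi)d$.

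Put $z=\{hp(1-p)\log q\}^{1/2}\asymp d\delta_n$. By B1, $hp\log q\gtrsim\log^2d_0$. Since $\log q\lesssim\log d_0$, we get $hp\gtrsim\log d_0$ and $z\lesssim hp$. Slud (1977) shows that, for $p\le1/4$ and integers $k\in[hp,h]$,
$$
\Pr\{\mathsf{Bin}(h,p)\ge k\}\ge\bar\Phi\big((k-hp)/\{hp(1-p)\}^{1/2}\big).
$$
For large $n$, it follows that $\Pr\{\mathsf{Bin}(h,p)\ge hp+z\}\ge\bar\Phi(1+\sqrt{\log q})\ge c_1/q$, with a universal $c_1>0$.

We now build an aligned assignment from $A$. Divide the non-anchor nodes of block $l$ into teams of size $q_l$. The members of a team join distinct anchor sets of that block, one at a time. A node with $j$ available sets inspects its edge counts to all but the first. It joins one with count at least $hp+z$ if possible, and otherwise joins the first. These counts are independent $\mathsf{Bin}(h,p)$ variables, independent of earlier choices. The expected count to the chosen set is thus at least
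$$
hp+z\{1-(1-c_1/q)^{j-1}\}.
$$
At least half of each team has $j-1\ge q/4$, and at least $n/2$ nodes belong to teams. All other within-community edges are independent of the assignment. Therefore
$$
U=\max_{c\in\mathcal B_K}\sum_{i<j}A_{ij}\{\mathbb 1(c_i=c_j)-\phi\}
$$
has $\mathsf EU\gtrsim nz\asymp M\delta_n$. The Efron–Stein inequality gives $\mathsf{Var}\,U\le M$, and $M\delta_n^2\to\infty$ by B1. Finally, $\tilde T(A)-\gamma_0=U/(w\hat M)$ and $\hat M/M\to1$ in probability. Lemma 2.2 applies with $\delta=C_2\delta_n$. $\square$

### Gaussian and numerical inequalities

We use three Gaussian facts. The first two are standard.

**(G1)** Consider two finite Gaussian processes with the same mean function. If all increment variances of the first are at most those of the second, so is its expected maximum (Sudakov–Fernique; see Chatterjee, 2005).

**(G2)** Let each of $V_1,\dots,V_k$ be a maximum of finitely many jointly Gaussian variables with variances at most $\sigma^2$. Then $\mathsf{Var}\,V_a\le\sigma^2$ and $\mathsf E\max_aV_a\le\max_a\mathsf EV_a+\sigma(2\log k)^{1/2}$.

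**(G3)** Let $\Theta$ be a deterministic map of $\{\pm1\}^n$ to itself. For any random sign vector $\zeta$, which may depend on $X$,
$$
\mathsf E\{X(\zeta)-X(\Theta\zeta)\}\le\Big[8n\log2\sum_is_i\Pr\{\zeta_i\ne(\Theta\zeta)_i\}\Big]^{1/2}.
$$
Indeed, $X(x)-X(\Theta x)$ has variance $V(x)\le4\sum_is_i\mathbb 1\{x_i\ne(\Theta x)_i\}$. The sum over $x$ of $\exp[\lambda\{X(x)-X(\Theta x)\}-\lambda^2V(x)/2]$ has mean $2^n$. By Jensen's inequality, the left side of (G3) is at most $n\log2/\lambda+\lambda\mathsf EV(\zeta)/2$. Now optimize $\lambda$.

We also need two numerical bounds.

**(N1)** $\mathsf P_*\ge3/4$.

Auffinger and Chen (2017, Theorem 1 and Corollary 2) prove that
$$
\mathsf P_*=\inf_\vartheta\sup_u\Big\{\mathsf E\Big|B_1+\int_0^1\vartheta(t)u_t\,dt\Big|-\frac12\int_0^1\vartheta(t)(\mathsf Eu_t^2+t)\,dt\Big\}.
$$
Here $B$ is a Brownian motion, $\vartheta$ is nonnegative, nondecreasing and integrable, and $u$ is progressively measurable with $|u|\le1$. As in Montanari (2019), we use a martingale with $\mathsf Eu_t^2=t$. Let
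$$
V=\int_0^1\{\tfrac\pi2\cos(\pi t/2)\}^{1/2}dB_t,\qquad u_t=\mathsf E(\operatorname{sign}V\mid B_s,\ s\le t).
$$
Two copies of $V$ that are conditionally independent given the path up to time $t$ have correlation $\sin(\pi t/2)$. The arcsine formula for normal signs then gives $\mathsf Eu_t^2=t$. If we bound the absolute value below by $u_1$ times its argument, the terms in $\vartheta$ cancel. Hence
$$
\mathsf P_*\ge\mathsf Eu_1B_1=\int_0^1\cos^{1/2}(\pi t/2)\,dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}=0.7627\ldots
$$

**(N2)** For $|m|<1$ and standard normal $g$, let $J(m)=\inf_z\{\mathsf E|g+z|-zm\}$. Then $J(m)^2\le0.84(1-|m|)$.

By symmetry, take $m=1-2\bar\Phi(z)$ with $z\ge0$. The infimum is attained at this $z$ and equals $2\varphi(z)$. Thus $J(m)^2/(1-m)=2\varphi(z)^2/\bar\Phi(z)$, whose logarithmic derivative is $\varphi(z)/\bar\Phi(z)-2z$. This derivative decreases, since the normal hazard rate has slope less than one. It is positive at $0$ and negative at $0.65$, where the hazard rate is $1.252\ldots$ The maximum therefore occurs at some $z_0<0.65$ and equals $4z_0\varphi(z_0)<2.6\,\varphi(0.65)=0.8397\ldots$

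### Lemma 3.3

For $\theta>0$, the function $\theta^{-1}\log\sum_{x\in\mathcal D}\exp(\theta\sum_{i<j}z_{ij}x_ix_j)$ is within $n\log2/\theta$ of the corresponding maximum. Its third derivative in each $z_{ij}$ is $O(\theta^2)$. The coefficients of $Y$ and $X_{S'}$ have the same first two moments, and their third absolute moments are at most $2P_{ij}d^{-3/2}$. Replacing the coefficients one at a time and using Taylor's theorem gives
$$
\big|\mathsf E\max_{\mathcal D}Y-\mathsf E\max_{\mathcal D}X_{S'}\big|\lesssim n/\theta+\theta^2nd^{-1/2}.
$$
Take $\theta=d^{1/6}$. The Efron–Stein inequality gives $\mathsf{Var}\max_{\mathcal D}Y\le M/d=n/2$, which proves the equality in the lemma. The inequality follows from (G1). $\square$

### Lemma 3.4

*Step 1: block models.* Split $N$ nodes into a fixed number of classes $V_1,\dots,V_k$, with proportions tending to $\nu_1,\dots,\nu_k>0$. Let $H$ be a centered Gaussian process on $\{\pm1\}^N$ with covariance $N\,\Xi(R_1,\dots,R_k)$, where $R_l=N^{-1}\sum_{i\in V_l}x_ix_i'$ and $\Xi$ is a polynomial. Theorem 1.1 of Chen, Issa and Mourrat (2026) states that
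$$
\lim_{N\to\infty}\frac1N\mathsf E\log\sum_x2^{-N}e^{H(x)}=\inf_{u_1,\dots,u_k}\Big[\sum_l\nu_l\Psi(u_l)+\frac12\int_0^1\{\Xi(\nu)-\Xi(\nu_1u_1(t),\dots,\nu_ku_k(t))\}\,dt\Big].\tag{4}
$$
The $u_l$ range over bounded, nonnegative, nondecreasing, right-continuous paths. The functional $\Psi$ is convex and does not depend on $k$, $\nu$ or $\Xi$. In their notation, we have set $t=1/2$, $q=0$ and $p_l=\nu_lu_l$, and $\Psi(u)=\sup_{q'}\{\langle q',u\rangle-\psi_\circ(q')\}$. The case $k=1$ follows by splitting the class into halves and using the convexity of $\Psi$.

Let $H_{\rm SK}(x)=(2N)^{-1/2}x^TGx$, where $G$ has independent standard normal entries. Consider $\sqrt a\,H_{\rm SK}(x)+\sqrt b\,g^Tx$, for which $k=1$ and $\Xi(R)=aR^2/2+bR$. Its limit $\Lambda(a,b)$ in (4) is an infimum of affine functions of $(a,b)$. Its expected maximum per node therefore has the concave limit
$$
e(a,b)=\lim_{\theta\to\infty}\Lambda(\theta^2a,\theta^2b)/\theta .
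$$
Now let $\Xi(R)=\frac12\sum_{l,l'}a_{ll'}R_lR_{l'}+\sum_lb_lR_l$ with nonnegative coefficients. Restricting (4) to $u_1=\dots=u_k$ shows that the limiting expected maximum per node is at most
$$
e\Big(\sum_{l,l'}a_{ll'}\nu_l\nu_{l'},\ \sum_lb_l\nu_l\Big).\tag{5}
$$

*Step 2: a linear bound on $e$.* We use the second moment calculation for spiked matrices (see Perry et al., 2018). Let $u=g/\|g\|$, fix $\theta\in(0,1)$, and put $G'=G+\theta(N/2)^{1/2}uu^T$. With $u'$ an independent copy of $u$, the likelihood ratio of $G'$ to $G$ has second moment
$$
\mathsf E\exp\{\theta^2N(u^Tu')^2/2\}\le(1-\theta^2)^{-1/2}.
$$
The bound holds because the even moments of $N^{1/2}u^Tu'$ are at most those of a standard normal. By (G2) and Cauchy–Schwarz, replacing $G$ by $G'$ changes $\mathsf E\max H_{\rm SK}$ by $O(N^{1/2})$. This replacement adds $\theta(u^Tx)^2/2$ to $H_{\rm SK}(x)$, and
$$
\sqrt b\,g^Tx\le\theta(u^Tx)^2/2+b\|g\|^2/(2\theta).
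$$
Letting $N\to\infty$ and then $\theta\to1$ gives $e(1,b)\le\mathsf P_*+b/2$.

By scaling, $e(a,b)\le\mathsf P_*\sqrt a+b/(2\sqrt a)$, with equality at $b=0$. Since $e$ is concave, it lies below the tangent plane of this upper bound at the contact point $(\mathsf P_*^2/\lambda^2,0)$. That is,
$$
e(a,b)\le\frac{\mathsf P_*^2}{2\lambda}+\lambda\Big(\frac a2+\frac b{2\mathsf P_*}\Big).\tag{6}
$$

*Step 3: reduction to a block model.* We adapt the squaring idea by which Buhai et al. (2025) control negative eigenvalues through positive ones. Fix $\varepsilon>0$. For a partition of the nodes, let $\Pi$ be the projection that averages within classes. Write $\circ$ for the entrywise product.

Start with one class. As long as some sign vector $R$ has residual $u=(I-\Pi)R$ with $u^TWu<-\varepsilon N$, record $u$ and refine the partition by the signs of $R$. The recorded vectors $u_1,\dots,u_k$ are orthogonal and have entries in $[-2,2]$. In particular, $u_a\circ u_b$ has zero sum for $a\ne b$. Cauchy–Schwarz and the hypothesis on $W$ give
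$$
\begin{aligned}
(k\varepsilon N)^2&\le\Big(\sum_{i,j}W_{ij}\sum_au_{ai}u_{aj}\Big)^2\le LN\sum_{a,b}(u_a\circ u_b)^TW(u_a\circ u_b)\\
&\le LN\{16kLN+k^2o(N)\}.
\end{aligned}
$$
For large $N$, the process therefore stops within $17L^2/\varepsilon^2$ steps. Let $\Pi$ be the final projection, with $k'$ classes.

Refine this partition so that, within each new class, $\beta_i$ varies by at most $\varepsilon$ and $(W\mathbb 1_V)_i$ varies by at most $\varepsilon/k'$ for every old class $V$. The number of classes remains bounded in terms of $L$ and $\varepsilon$. Let $\Pi'$ be the new projection, and put
$$
B=W-(I-\Pi)W(I-\Pi)=\Pi W+W\Pi-\Pi W\Pi .
$$
For a sign vector $R$, let $R'=\Pi'R$. Since $\Pi R'=\Pi R$,
$$
|R^TBR-R'^TBR'|=2|R^T(I-\Pi')W\Pi R|\le2\varepsilon N .
$$
The stopping rule, this bound, and the hypothesis applied to $(I-\Pi)R'/2$ give in turn
$$
R^TWR\ge R^TBR-\varepsilon N\ge R'^TBR'-3\varepsilon N\ge R^T\bar WR-4\varepsilon N,\tag{7}
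$$
where $\bar W=\Pi'W\Pi'$. This matrix is nonnegative and constant on blocks. It has row sums at most $L$ and the same total as $W$.

Let $\bar X(x)=\sum_{i,j}(\bar W_{ij}/2)^{1/2}G_{ij}x_ix_j$. With $R=x\circ x'$, the variance of $X_W(x)-X_W(x')$ is $\sum_{i,j}W_{ij}-R^TWR$. The same formula holds for $\bar X$ with $\bar W$. By (7) and (G1), we may replace $X_W(x)$ by $\bar X(x)$ plus an independent $\mathsf N(0,2\varepsilon N)$ variable for each $x$. By (G2), these extra variables contribute at most $2N\sqrt\varepsilon$. We may also raise each $\beta_i$ to the maximum in its class, which adds at most $\varepsilon N$ to $\sum_i\beta_i$.

Any subsequence has a further subsequence on which the number of classes is constant and the class proportions, the block sums divided by $N$, and the class values of $\beta$ converge. Delete the classes of vanishing proportion and replace the remaining normalized variances by their limits. This changes the process by a Gaussian process of variance $o(N)$, and so changes its expected maximum by $o(N)$. Now apply (5) and (6), and let $\varepsilon\to0$. $\square$

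### Lemma 3.5

Fix $\eta\in(0,1)$. It suffices to prove the bound with an extra term $O(n\sqrt\eta)$ whose constant is universal. Throughout, $n$ is large.

*Step 1: cells.* We use a mean-field covering of the kind in Basak and Mukherjee (2017), built by Maurey's sampling method. Given $x\in\{\pm1\}^n$, independently set $\hat x_i=\sqrt d\,x_i$ with probability $d^{-1/2}$, and $\hat x_i=0$ otherwise. Since $S_{ij}\le1/d$,
$$
\mathsf E\|S(\hat x-x)\|_1\le\sum_i\Big(\sqrt d\sum_jS_{ij}^2\Big)^{1/2}\le d^{-1/4}\sum_i\sqrt{s_i}\le nd^{-1/4}.
$$
By Markov's inequality, some realization has at most $3nd^{-1/2}$ nonzero entries and satisfies $\|S(\hat x-x)\|_1\le3nd^{-1/4}$. Choose one for each $x$. Only $e^{o(n)}$ vectors can be chosen in this way.

Group the points of $\mathcal N$ by their chosen vector and by their coordinates on $\{i:s_i>1/\eta\}$, a set of at most $\eta n$ nodes. There are at most $2^{\eta n}e^{o(n)}$ cells. By (G2) with $\sigma^2=n/2$, some cell $\mathcal D$ satisfies
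$$
\mathsf E\max_{\mathcal N}X\le\mathsf E\max_{\mathcal D}X+n\sqrt\eta .
$$
Let $\zeta$ maximize $X$ over $\mathcal D$, let $\zeta'$ be an independent copy, and put $y=\mathsf E\zeta$. Then $\sum_iy_i=0$ and
$$
Q(y)=\mathsf EQ(\zeta)+\tfrac12\mathsf E\,\zeta^TS(\zeta-\zeta')\le Q^*+4nd^{-1/4}.\tag{8}
$$

Define the free set $F=\{i:|y_i|\le1-\eta\}$ and its complement $Z$. Every $i\in F$ has $s_i\le1/\eta$. Obtain $\xi$ from $\zeta$ by setting $\xi_i=\operatorname{sign}y_i$ on $Z$, and put $m=\mathsf E\xi$. Then $m=y$ on $F$ and $\|m-y\|_\infty\le\eta$. Each coordinate is changed with probability at most $\eta/2$. Using (G3) and (8), we obtain
$$
\mathsf E\max_{\mathcal N}X\le\mathsf EX(\xi)+3n\sqrt\eta,\qquad Q(m)\le Q^*+2\eta n,\qquad\Big|\sum_{i\in F}m_i\Big|\le|Z|.\tag{9}
$$

*Step 2: optimality conditions.* Every $z\in[-1,1]^n$ with zero sum has $Q(z)\ge Q^*-2\sqrt n$. To see this, round $z$ to independent signs $x_i$ with means $z_i$, so that $\mathsf EQ(x)=Q(z)$. Restore balance by flipping the $|\sum_ix_i|/2$ nodes with smallest $s_i$ on the larger side. Their average $s_i$ is at most $2$. Hence $Q$ rises by at most $2|\sum_ix_i|$, whose mean is at most $2\sqrt n$.

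Let $v\in[-1,1]^n$ have zero sum and be supported on $F$. Applying this bound to $y\pm tv$ and using (8) gives
$$
t|v^TSy|+\tfrac12t^2v^TSv\le\varepsilon_nn\quad(0<t\le\eta),\qquad\varepsilon_n=4d^{-1/4}+2n^{-1/2}.
$$
Taking $t=\eta$ shows that, uniformly in $v$,
$$
v^TSv\le o(n).\tag{10}
$$
Taking $t=\sqrt{\varepsilon_n}$ and using $|v^TSv|\le n$ shows that $|v^TSy|=o(n)$, also uniformly.

Let $\mu$ be a median of the values $(Sy)_i$, $i\in F$. Choose $v$ to be $1$ on the upper half of these values, $-1$ on the lower half, and $0$ on the middle node if $|F|$ is odd. This gives $\sum_{i\in F}|(Sy)_i-\mu|=o(n)$, and hence
$$
\sum_{i\in F}|(Sm)_i-\mu|\le2\eta n.\tag{11}
$$
Replacing $\xi$ by $-\xi$ if necessary, we may assume that $\mu\ge0$.

*Step 3: the case $|F|\le2n/3$.* For sign vectors that agree with $m$ on $Z$, the increment variances of $X$ are at most those of $\sum_{i\in F}\sqrt{s_i}\,g_ix_i$. Add $\sum_{i\in F}\sqrt{s_i}\,z_i(x_i-m_i)$ to both processes. This term has mean zero at $x=\xi$. Applying (G1), optimizing the $z_i$, and using (N2), we get
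$$
\mathsf EX(\xi)\le\sum_{i\in F}\sqrt{s_i}\,J(m_i)\le\Big\{0.84\,|F|\sum_is_i(1-|m_i|)\Big\}^{1/2}.
$$
The last sum equals $\sum_{i<j}S_{ij}(2-|m_i|-|m_j|)$, which is at most $2Q(m)$. By (N1), $0.84|F|\le0.56n\le\mathsf P_*^2n$. Thus $\mathsf EX(\xi)\le\mathsf P_*\{2nQ(m)\}^{1/2}$, and (9) completes this case.

*Step 4: the noise when $|F|>2n/3$.* Let $W$ be the restriction of $S$ to $F$, and put $b_i=\sum_{j\in Z}S_{ij}$. Since $\xi$ is deterministic on $Z$,
$$
\mathsf EX(\xi)=\mathsf E\Big\{X_W(\xi)+\sum_{i\in F}\sqrt{b_i}\,g_i\xi_i\Big\},
$$
where the $g_i$ are standard normal variables, independent of each other and of $X_W$. Split $F$ into $F_1=\{i\in F:|m_i|\le2/3\}$ and $F_2=F\setminus F_1$. For $i\in F_2$, we use $\mathsf Eg_i\xi_i\le J(m_i)$, which follows from $\mathsf E(g_i+z)\xi_i\le\mathsf E|g_i+z|$.

For the remaining terms, define
$$
\Omega(h)=\mathsf E\max_{x\in\{\pm1\}^F}\Big\{X_W(x)+\sum_{i\in F_1}\sqrt{b_i}\,g_ix_i+\sum_{i\in F}h_ix_i\Big\}.
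$$
Since $\mathsf E\xi=m$, those terms have mean at most $\Omega(tm)-t\sum_{i\in F}m_i^2$ for every $t$. The function $\Omega$ is convex. It is also invariant under sign changes of the $h_i$, which can be absorbed into $x$ and the Gaussian variables. For an independent standard normal vector $g'$, Jensen's inequality and $\mathsf E|g_i'|=(2/\pi)^{1/2}$ therefore give
$$
\Omega(tm)\le\mathsf E\,\Omega\big(t\sqrt{\pi/2}\;m\circ g'\big).
$$
By (10), Lemma 3.4 applies to the right side, with $\beta_i=b_i\mathbb 1(i\in F_1)+\pi t^2m_i^2/2$. Fix $\lambda>0$ and choose $t=2\mathsf P_*/(\pi\lambda)$. Then
$$
\mathsf EX(\xi)\le\frac{\mathsf P_*^2|F|}{2\lambda}+\lambda\sum_{i<j}W_{ij}+\frac\lambda{2\mathsf P_*}\sum_{i\in F_1}b_i+\sum_{i\in F_2}\sqrt{b_i}\,J(m_i)-\frac{\mathsf P_*}{\pi\lambda}\sum_{i\in F}m_i^2+o(n).
$$
On $F_1$, (N1) gives $1/(2\mathsf P_*)\le2/3\le1-|m_i|/2$. On $F_2$, we use
$$
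\sqrt{b_i}\,J(m_i)\le\lambda b_i(1-|m_i|/2)+\frac{J(m_i)^2}{4\lambda(1-|m_i|/2)}.
$$
The last term is absorbed by the negative sum above. Indeed, for $|m_i|\ge2/3$, (N1) and (N2) give
$$
\frac{J(m_i)^2}{4(1-|m_i|/2)}\le\frac{0.21(1-|m_i|)}{1-|m_i|/2}\le0.105<\frac1{3\pi}\le\frac{\mathsf P_*}\pi m_i^2 .
$$
Since $m_im_j\le|m_i|$, we conclude that
$$
\mathsf EX(\xi)\le\frac{\mathsf P_*^2|F|}{2\lambda}+\lambda\mathcal E+o(n),\qquad
\mathcal E=\sum_{i<j}W_{ij}+\sum_{i\in F,\,j\in Z}S_{ij}\Big(1-\frac{m_im_j}2\Big).
$$
This holds for each fixed $\lambda$. Both $|F|/n$ and $\mathcal E/n$ are bounded, so we may optimize $\lambda$ along subsequences on which they converge. Hence
$$
\mathsf EX(\xi)\le\mathsf P_*(2|F|\mathcal E)^{1/2}+o(n).\tag{12}
$$

*Step 5: comparison with the cut.* The difference $\mathcal E-\frac12\sum_{i\in F}m_i(Sm)_i$ is exactly the contribution to $Q(m)$ from pairs that meet $F$. By (9) and (11),
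$$
\mathcal E\le Q(m)+\tfrac12\mu|Z|+\eta n .
$$
To bound $\mu$, note that all $a,b\in[-1,1]$ satisfy
$$
(1-a)b+(1-b)a\le1-ab,\qquad(1-a)b\le1-ab .
$$
Apply the first inequality to pairs within $F$ and the second to pairs in $F\times Z$. Using (9), (11) and $|Z|\le|F|/2$, we find
$$
Q(m)\ge\sum_{i\in F}(1-m_i)(Sm)_i\ge\mu(|F|-|Z|)-4\eta n\ge\tfrac12\mu|F|-4\eta n .
$$
Combining the two bounds gives
$$
|F|\mathcal E\le|F|\{Q(m)+\eta n\}+|Z|\{Q(m)+4\eta n\}\le nQ(m)+4\eta n^2 .
$$
Substitute this in (12), use (9), and let $\eta\to0$. $\square$

### Theorem 3.1

For $x\in\mathcal B_2$, we have $f(x,P)=1-Q(x)/n$. Both $r$ and $w$ equal $1/2+O(1/n)$, so
$$
2Q^*/n=1-\tilde\gamma(P)+O(1/n).\tag{13}
$$
Also, $f(x,A)=\frac12+(2\hat M)^{-1}\sum_{i<j}A_{ij}x_ix_j$. Replacing $\hat M$ by $M$ changes this by at most $|\hat M/M-1|=O_p\{(nd)^{-1/2}\}$, uniformly in $x$. It follows that
$$
w\sqrt d\,\{\tilde T(A)-\tilde\gamma(P)\}=\frac1n\max_{x\in\mathcal B_2}\big[Y(x)-\sqrt d\,\{Q(x)-Q^*\}\big]+o_p(1).\tag{14}
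$$

At a fixed minimizer of $Q$, we have $Y(x)=O_p(n^{1/2})$. This proves the lower bound. By Lemma 3.3 and (G2), $\max_xY(x)\le n$ with probability tending to one. On that event, the bracket in (14) is negative outside $\mathcal N$. On $\mathcal N$, Lemmas 3.3 and 3.5 bound it by $\mathsf P_*(2nQ^*)^{1/2}+o_p(n)$. Together with (13), this proves the upper bound.

For attainment, choose a set $U$ of $\lceil n(d/n)^{1/4}\rceil=o(n)$ nodes. Put $t=2r\gamma_0$ and
$$
P_{ij}=(1-t)\frac d{n-1}+\frac{tM}{\binom{|U|}2}\mathbb 1(i,j\in U),\qquad i\ne j .
$$
All entries are $o(1)$. We have $f(x,P)\le(1-t)r+t$ on $\mathcal B_2$, with equality on $\mathcal D=\{x\in\mathcal B_2:x_i=1\text{ for all }i\in U\}$. Thus $\tilde\gamma(P)=t/(2r)=\gamma_0$, and $Q=Q^*$ on $\mathcal D$. Moreover, $S'_{ij}\ge\{1-\gamma_0-o(1)\}/n$ uniformly over $i\neq j$.

Let $X_0$ be the SK process, with all variances equal to $1/n$. By sign symmetry, its maximizer with a random global sign is uniform on $\{\pm1\}^n$. This maximizer can be moved into $\mathcal D$ by changing $O(|U|+n^{1/2})=o(n)$ coordinates in expectation. Applying (G3) to $X_0$ gives $\mathsf E\max_{\mathcal D}X_0\ge n\mathsf P_*-o(n)$. By (G1) and Lemma 3.3,
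$$
\max_{\mathcal D}Y\ge n\mathsf P_*(1-\gamma_0)^{1/2}-o_p(n).
$$
Now (14) shows that the upper bound is attained. $\square$

For the ER model with fixed $p\in(0,1)$, $Q$ is constant on $\mathcal B_2$ and $S'_{ij}=(1-p)/(n-1)$. The same argument with $U=\emptyset$ gives $d^{1/2}\tilde T(A)\to2\mathsf P_*(1-p)^{1/2}$ in probability, as quoted in Section 3.1.

### Theorem 3.2

For (a), it suffices to consider arbitrary sequences of null and alternative models with $d\ge d_0$. Along any such sequence, $\hat d/d\to1$ in probability.

Under the null, put $z=\gamma_0-\tilde\gamma(P)\ge0$. We have $(1-\gamma_0+z)^{1/2}\le(1-\gamma_0)^{1/2}+z^{1/2}$ and $2\mathsf P_*(z/d)^{1/2}-z\le\mathsf P_*^2/d$. Theorem 3.1 therefore gives
$$
\tilde T(A)\le\gamma_0+2\mathsf P_*\{(1-\gamma_0)/d\}^{1/2}+o_p(d^{-1/2}),
$$
which is below $C$ with probability tending to one. Under the alternative, the same theorem gives
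$$
\tilde T(A)\ge\gamma_0+(1+2\epsilon)\,2\mathsf P_*\{(1-\gamma_0)/d\}^{1/2}-o_p(d^{-1/2}),
$$
which is above $C$ with probability tending to one.

For (b), take the extremal model of Theorem 3.1 with $d=d_0+1$. Since $\mathsf{Var}\,\hat d\le2d/n\to0$, we have $\hat d\ge d_0$ and $\tilde T(A)\ge\gamma_0+(1-\epsilon)\delta^*$ with probability tending to one. Lemma 2.2 completes the proof. $\square$
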